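# OPTIMAL RISK INFLATION OF NESTED MODEL SELECTION IN GAUSSIAN REGRESSION WHEN THE CURRENT AND FUTURE DESIGNS DIFFER

Claude

*Autonomous unpublished manuscript*

*Abstract:* Yano and Komaki (2017) select a Bayesian predictive distribution by minimizing MSPIC, an estimator of its Kullback–Leibler risk. We determine how far any other selection rule can improve on it in Gaussian linear regression with known variance, uniform priors, and nested linear sub-models. Suppose that there are at most $d$ parameters and $K$ sub-models, where $2\le K\le d$, and that the eigenvalues of the future information relative to the current information lie in $[\alpha,\rho]$, where $\rho\ge2$. In the worst such problem, the least attainable risk inflation is, up to universal constants,
$$\min\Big[d\log\rho,\ \ \frac{\rho^{2/3}}{(\log\rho)^{1/3}}+\rho\log\Big\{1+\min\Big(K,\frac1{\alpha\rho}\Big)\Big\}\Big].$$
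Explicit rules attain this order. The last term disappears if the relative information commutes with the projections onto the sub-models. For $\alpha\ge1$ and unrestricted dimension, the worst-case inflation of MSPIC has order $\rho^2/\log(2+\alpha)$, at least the cube of the optimal order.

*Key words and phrases:* Bayesian prediction, Covariate shift, Minimax lower bound, Model selection, Oracle inequality

## 1. Introduction

Let the current and future observations be independent vectors
$$x^{(N)}\sim\mathcal N_N(Z\theta,I_N),\qquad y^{(M)}\sim\mathcal N_M(\tilde Z\theta,I_M),$$
where $\theta\in\mathbb R^d$ is unknown, both designs are known, and $Z$ has rank $d$. We are given linear subspaces $\Theta_1\subsetneq\dots\subsetneq\Theta_{K+1}=\mathbb R^d$, where $\Theta_1=\{0\}$ is allowed. The uniform prior on $\Theta_m$ yields a Bayesian predictive distribution of $y^{(M)}$. One of these $K+1$ distributions is to be selected using $x^{(N)}$.

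The eigenvalues of $(Z^\top Z)^{-1}\tilde Z^\top\tilde Z$ describe how the designs differ, and we suppose that they lie in $[\alpha,\rho]$. If the future design consists of copies of the current one, then $\alpha=\rho=M/N$. In curve extrapolation, $\rho$ can be large and $\alpha$ small even when $M=N$.

Yano and Komaki (2017) introduced the multistep predictive information criterion (MSPIC) for problems of this kind. In the present model it is exactly unbiased for twice the Kullback–Leibler risk of each candidate. Unbiasedness does not control the risk after selection, and in one of their experiments MSPIC deteriorates sharply as the designs separate. This raises the question of how much deterioration every criterion must suffer.

First, we determine the order of the best possible risk inflation, in the spirit of Foster and George (1994), jointly in $\alpha$, $\rho$, $K$, and $d$. For identical designs and squared error, selection among nested models is asymptotically efficient (Shibata (1981)), and its cost does not grow with their number (Kneip (1994); Birgé and Massart (2001)). When the designs differ, two unavoidable costs appear. One has order $\rho^{2/3}/(\log\rho)^{1/3}$. The other arises because enlarging a model can increase its predictive bias, and it can be as large as $\rho\log K$.

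Second, we construct criteria that attain the bound, and we find the worst-case order for MSPIC itself.

Other criteria adapted to a prediction target were proposed by Shimodaira (2000), Claeskens and Hjort (2003), and van Ommen (2014). Xu and Zhou (2011) gave an oracle inequality for empirical Bayes predictive densities, and Mukherjee and Johnstone (2015) found how the sparse minimax risk depends on the ratio of future to current variances. Both works assume proportional information matrices. The closest lower bound we know is that of Hanneke, Kpotufe, and Mahdaviyeh (2023). They show that oracle rates over nested classes of classifiers are unattainable when the distances from source to target are unknown. Here the shift is completely known.

Section 2 states the minimax result, and Section 3 gives the criteria. Section 4 contains the examples behind the lower bounds. The remaining arguments are in the Appendix.

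## 2. Risk inflation when the current and future designs differ

After a linear change of parameter, $Z^\top Z=I_d$. The maximum likelihood estimator is then $\hat\theta=\theta+\xi$ with $\xi\sim\mathcal N_d(0,I_d)$. Write $T=\tilde Z$ and $B=T^\top T$, so that $\alpha I\preceq B\preceq\rho I$.

Let $P_m$ be the orthogonal projection onto $\Theta_m$, let $Q_m=I-P_m$, and let $d_m=\dim\Theta_m$. The compression of $B$ to $\Theta_m$ has eigenvalues $v_{m1},\dots,v_{md_m}\in[\alpha,\rho]$. Put
$$\Sigma_m=I_M+TP_mT^\top,\qquad V_m=\sum_i\log(1+v_{mi}),\qquad D_m=\sum_i\frac{v_{mi}}{1+v_{mi}}.$$
Since $V_m=\log\det\Sigma_m$, it is nondecreasing in $m$.

The $m$th predictive distribution is $\mathcal N_M(TP_m\hat\theta,\Sigma_m)$. Twice its Kullback–Leibler loss is
$$L_m=|\Sigma_m^{-1/2}T(Q_m\theta-P_m\xi)|^2+V_m-D_m.\tag{2.1}$$
With $H_m=Q_mT^\top\Sigma_m^{-1}TQ_m$ and $b_m=\theta^\top H_m\theta$, the corresponding risk is
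$$r_m=\mathrm E_\theta L_m=b_m+V_m.$$
Let $r^*=\min_mr_m$. The risk inflation of a possibly randomized rule $\hat m=\hat m(x^{(N)})$ is
$$\mathrm{RI}(\hat m)=\sup_\theta\frac{\mathrm E_\theta L_{\hat m}}{1+r^*(\theta)}.$$

A *problem* consists of the two designs and the nested subspaces. Let $\mathcal C(\alpha,\rho,K,d)$ be the class of problems with dimension at most $d$, at most $K$ sub-models besides the full model, and $\alpha I\preceq B\preceq\rho I$. Define
$$\Gamma(\alpha,\rho,K,d)=\sup_{\mathcal C(\alpha,\rho,K,d)}\ \inf_{\hat m}\ \mathrm{RI}(\hat m).$$
Thus the rule may be tailored to the problem.

Throughout, $\rho\ge2$, $0\le\alpha\le\rho$, and $1/0=\infty$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide only universal constants. Set
$$\Lambda=\Big(\frac{\rho^2}{\log\rho}\Big)^{1/3},\qquad \Psi=\rho\log\Big(1+K\wedge\frac1{\alpha\rho}\Big).$$
Note that $\max(\rho^{1/3},\log\rho)\le\Lambda\le\rho$.

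**Theorem 1.** *For $\rho\ge2$, $0\le\alpha\le\rho$, and $2\le K\le d$,*
$$\Gamma(\alpha,\rho,K,d)\asymp\min\{d\log\rho,\ \Lambda+\Psi\}.$$

We prove this in the Appendix.

**Remark 1.** When the dimension is not binding, there are three regimes.

| Lower eigenvalue bound | Order of $\Gamma$ |
|---|---|
| $\alpha\ge1/\Lambda$ | $\rho^{2/3}/(\log\rho)^{1/3}$ |
| $1/\rho\le\alpha\le1/\Lambda$ | $1/\alpha$ |
| $\alpha\le1/\rho$ | $\rho\log\{1+K\wedge(\alpha\rho)^{-1}\}$ |

The number of models matters only when the *product* $\alpha\rho$ is small.

**Remark 2.** Replicating both designs $k$ times and dividing $\theta$ by $\sqrt k$ leaves the normalized problem unchanged. Hence the lower bound persists in the asymptotic setting of Yano and Komaki (2017), where the dimension and $M/N$ are fixed and the sub-models are locally misspecified.

**Remark 3.** Theorem 1 concerns selection only. The mixture of the candidates with weights proportional to $1/\{m(m+1)\}$ has risk at most $r_m+2\log\{m(m+1)\}$ for every $m$, by the usual mixture bound (see, e.g., Yang (2000)). If $\alpha\ge1$, then $m\le1+r_m/\log2$, so the mixture has bounded inflation. In that case $\Lambda$ is the price of reporting a single model.

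## 3. Information criteria that attain the bound

We have $T^\top\Sigma_m^{-1}T=(B^{-1}+P_m)^{-1}$ for invertible $B$. The criterion of Yano and Komaki (2017) therefore becomes
$$\mathrm{MSPIC}(m)=\hat\theta^\top H_m\hat\theta-\operatorname{tr}H_m+V_m,$$
and we use the same formula for singular $B$.

We embed it in a larger family. For $1\le\tau\le\lambda\le\rho$ and $0\le\eta\le1\wedge\alpha\rho$, let
$$S_m=I_M+\tau^{-1}TP_mT^\top,\qquad A_m=Q_mT^\top S_m^{-1}TQ_m+\eta Q_m,$$
$$\mathrm{IC}_{\tau,\lambda,\eta}(m)=\hat\theta^\top A_m\hat\theta-\operatorname{tr}A_m+\lambda V_m.$$
Then $\mathrm{MSPIC}=\mathrm{IC}_{1,1,0}$. For $\omega>0$, let $m(\omega)$ be the largest $m$ with $V_m\le\omega$, or $1$ if there is none.

**Theorem 2.** *Consider any problem in $\mathcal C(\alpha,\rho,K,d)$, with parameters as in Theorem 1.*

*(i) If $\alpha\rho\ge1$, a minimizer of $\mathrm{IC}_{\Lambda,\Lambda,0}$ over $m\ge m(\Lambda)$ has $\mathrm{RI}\lesssim\Lambda+1/\alpha$.*

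*(ii) If $B$ commutes with every $P_m$, the same rule has $\mathrm{RI}\lesssim\Lambda$, whatever $\alpha$ and $K$ are.*

*(iii) If $\alpha\rho<1$, a minimizer of $\mathrm{IC}_{1,\rho,\alpha\rho}$ over all $m$ has $\mathrm{RI}\lesssim\Psi$.*

**Remark 4.** The rule in (i) discards the smallest models, whose adequacy cannot be verified, and increases the penalty on the others. The parameter $\tau$ reduces the variance of differences of the criterion, which gains the logarithmic factor in $\Lambda$. Enlarging a penalty to absorb the noise of an unbiased risk estimator is an established idea in inverse problems (Cavalier and Golubev (2006)).

**Theorem 3.** *Let $\hat m$ minimize MSPIC. For $\rho\ge2$, $0\le\alpha\le\rho$, and $K\ge2$,*
$$\sup_{d}\ \sup_{\mathcal C(\alpha,\rho,K,d)}\mathrm{RI}(\hat m)\asymp\frac{\rho^2}{\log(2+\alpha)}+\Psi.$$

Both theorems are proved in the Appendix.

**Remark 5.** The proofs also cover other ways of dividing the cost between a factor and a remainder. Let $\alpha=\rho\ge3$, with unrestricted dimension. By Proposition 1, a guarantee $\mathrm EL_{\hat m}\le\lambda r^*+\Delta$ with $1\le\lambda\le\rho/\{16\log(1+\rho)\}$ requires
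$$\Delta\gtrsim\frac{\rho^2}{\lambda^2\log\rho}.$$
Conversely, for $1\le\lambda\le\rho/\log^2\rho$, inequalities (A.3) and (A.8) with $\omega=R/\lambda$ give a rule with $\mathrm EL_{\hat m}\lesssim\lambda r^*+\rho^2/(\lambda^2\log\rho)$. By (A.9), MSPIC attains the endpoint $\lambda\asymp1$ of this trade-off. The factor and the remainder balance at $\lambda=\Lambda$.

## 4. Least favorable examples

Any positive semidefinite $B$ is realized by $Z=I$ and $\tilde Z=B^{1/2}$, so it suffices to specify $B$ and the subspaces. The function $\log(1+v)-v/(1+v)$ is nonnegative, and it is at least $\frac14\log(1+v)$ for $v\ge1$. Thus (2.1) gives, for every value of the data,
$$L_m\ge\frac14\sum_{i:\,v_{mi}\ge1}\log(1+v_{mi}).\tag{4.1}$$

### 4.1. Proportional designs

The first example uses the classical $\sqrt p$ detection boundary (Baraud (2002); Ingster and Suslina (2003)), which also limits adaptive confidence sets (Li (1989)).

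**Proposition 1.** *Let $B=\rho I_p$, $\Theta_1=\{0\}$, and $\Theta_2=\mathbb R^p$. Suppose that $\mathrm E_\theta L_{\hat m}\le\lambda r^*+\Delta$ for all $\theta$, where $\lambda\ge0$. Then*
$$\Delta\ge\frac p8\log(1+\rho)\quad\text{or}\quad\lambda p\log(1+\rho)+\Delta\ge\frac{\rho\sqrt p}8.$$

*Proof.* If $\mathrm P_0(\hat m=2)\ge1/2$, the first inequality follows from (4.1) and $r^*(0)=0$.

Otherwise, let $\theta$ be uniform on $\{-\delta,\delta\}^p$, where $\delta^4=1/(4p)$. The chi-square divergence of the resulting mixture from $\mathrm P_0$ is $\cosh^p(\delta^2)-1\le e^{1/8}-1<1/4$. The total variation distance is therefore below $1/4$, so some such $\theta$ has $\mathrm P_\theta(\hat m=1)\ge1/4$. At this point $L_1=\rho\sqrt p/2$ and $r^*\le p\log(1+\rho)$. □

The lower bound in Remark 5 follows by taking $p=\lfloor\rho^2/\{16\lambda\log(1+\rho)\}^2\rfloor$, for which either alternative gives $\Delta\gtrsim p\log\rho$.

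### 4.2. Nested models whose biases cancel

In the second example, the omitted coefficients cancel in the future design for exactly one sub-model. The current data cannot reveal which one.

Let $p\ge1$, $J\ge2$, and $\alpha J\le2$. Write $\theta=(a,\beta,\gamma)\in\mathbb R^{J-1}\times\mathbb R^J\times\mathbb R^p$, and let $f_1,\dots,f_J$ be the standard basis of $\mathbb R^J$. Define $B$ by
$$\theta^\top B\theta=\alpha|a|^2+\alpha|\beta|^2+|U\theta|^2+\rho|\gamma|^2,$$
$$U\theta=\frac1{2\sqrt J}\sum_{i=1}^{J-1}a_i(f_{i+1}-f_i)+\frac{\sqrt\rho}2\beta.$$
Since $\|U\|^2\le1/J+\rho/4\le\rho/2$ and $\alpha\le1$, we have $\alpha I\preceq B\preceq\rho I$. For $m\le J$, let $\Theta_m$ be the subspace in which only $a_1,\dots,a_{m-1}$ may be nonzero. Model $J+1$ is the full model.

**Proposition 2.** *Put $\delta^2=\frac12\min\{\log J,(\alpha\rho J^2)^{-1}\}$. In this problem every rule satisfies*
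$$1+\mathrm{RI}(\hat m)\gtrsim\min\{\rho\delta^2,\ p\log\rho\}.$$

*Proof.* For $j\le J$, let $\theta_j=\delta(\sqrt{\rho J}\,\mathbf 1,\ f_j-f_J,\ 0)$, where $\mathbf 1$ is the vector of ones. The sum defining $U$ telescopes, so
$$UQ_m\theta_j=\tfrac12\delta\sqrt\rho\,(f_j-f_m),\qquad m\le J.$$
The compression of $B$ to $\Theta_J$ has norm at most $\alpha+1/J\le3/2$. Hence $\Sigma_m\preceq\frac52I$ and $V_m\le3$ for $m\le J$. It follows that
$$b_j(\theta_j)\le\alpha|\theta_j|^2\le\alpha\rho J^2\delta^2\le\tfrac12,\qquad b_m(\theta_j)\ge\tfrac15\rho\delta^2\quad(m\le J,\ m\ne j).$$
In particular, $r^*(\theta_j)\le4$.

Apply $|x-y|^2\ge|x|^2/2-|y|^2$ in (2.1) for $m\le J$, and apply (4.1) to the full model. At $\theta_j$ this gives
$$L_{\hat m}\ge1_{\{\hat m\ne j\}}\min\Big\{\frac{\rho\delta^2}{10},\frac p4\log(1+\rho)\Big\}-\Big(\alpha+\frac1J\Big)|P_J\xi|^2.$$
The subtracted term has mean at most $3$.

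Let $\zeta_j$ be the likelihood ratio of $\theta_j$ to $\theta_0=\delta(\sqrt{\rho J}\,\mathbf 1,-f_J,0)$. Then $\mathrm E_{\theta_0}\zeta_j^2=e^{\delta^2}\le\sqrt J$, and
$$\sum_{j=1}^J\mathrm P_{\theta_j}(\hat m=j)\le\mathrm E_{\theta_0}\max_j\zeta_j\le\Big(\sum_j\mathrm E_{\theta_0}\zeta_j^2\Big)^{1/2}\le J^{3/4}.$$
Some $j$ therefore has $\mathrm P_{\theta_j}(\hat m\ne j)\ge1-2^{-1/4}$. Taking expectations at this $\theta_j$ proves the claim. □

### 4.3. A design on which MSPIC overfits

**Proposition 3.** *If $\rho\ge34\log(1+\rho)$, there is a problem with two sub-models and $\alpha I\preceq B\preceq\rho I$ in which MSPIC has $\mathrm{RI}\gtrsim\rho^2/\log(2+\alpha)$.*

*Proof.* Put $v=\min(\rho,2\alpha+1)\ge1$ and $p=\lfloor\rho^2/\{34\log(1+v)\}^2\rfloor\ge1$. Let $B$ consist of $p$ diagonal blocks
$$\begin{pmatrix}v&c\\c&\alpha+\rho-v\end{pmatrix},\qquad c^2=(v-\alpha)(\rho-v).$$
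Each block has eigenvalues $\alpha$ and $\rho$. Let $\Theta_1=\{0\}$, let $\Theta_2$ be spanned by the first coordinates of the blocks, and let $\Theta_3=\mathbb R^{2p}$.

By the Woodbury identity, each block of $H_1-H_2$ has diagonal entries $v$ and $c^2/(1+v)=(\rho-v)/2$. One of them is at least $\rho/3$. At $\theta=0$,
$$\mathrm{MSPIC}(1)-\mathrm{MSPIC}(2)=Y-p\log(1+v),$$
where $Y$ is a centered Gaussian quadratic form with variance $s^2\ge2p\rho^2/9$.

Such a form satisfies $\mathrm EY^4\le15s^4$. Hölder's inequality gives $\mathrm EY_+=\mathrm E|Y|/2\ge s/8$. The Paley–Zygmund inequality then gives $\mathrm P(Y>s/16)\ge1/256$. Since $s/16\ge\rho\sqrt p/34\ge p\log(1+v)$, MSPIC selects model 2 or 3 with at least this probability. By (4.1), either choice costs at least $(p/4)\log(1+v)\gtrsim\rho^2/\log(2+\alpha)$, whereas $r^*(0)=0$. □

## 5. Discussion and Conclusion

For nested Gaussian regression models with known variance, the worst-case inflation of MSPIC has an avoidable part and an unavoidable part. The term $\rho^2/\log(2+\alpha)$ can be reduced to $\rho^{2/3}/(\log\rho)^{1/3}$, and in unrestricted dimension no further. The term $\Psi$ cannot be reduced, and it is caused by the failure of $B$ to commute with the model projections.

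These are worst-case orders, and we have not optimized the constants. The lower bounds apply to any class of prediction problems that contains the examples of Section 4. The upper bounds are proved only for the model of Section 1. They do not cover unknown variance or non-nested families.

## Appendix

We need comparisons of biases and losses (Lemma A1), increment bounds along the nested models (Lemma A2), and an oracle inequality (Lemma A3). Chaining along an ordered family goes back at least to Kneip (1994). Here the matrices $A_m$ need neither commute nor be ordered.

We use two standard facts.

**(F1)** Suppose $Y_0=0$, $0=u_0\le\dots\le u_n$, and $\mathrm E(Y_k-Y_m)^4\le(u_k-u_m)^2$ for $m<k$. Then $\mathrm P(\max_m|Y_m|\ge x)\lesssim u_n^2/x^4$ (Billingsley (1999), Theorem 10.2).

**(F2)** Let $W_1,\dots,W_n$ be centered and jointly Gaussian with variances at most $v$, and put $\mu=\mathrm E\max_m|W_m|$. Then $\mu\lesssim\{v\log(1+n)\}^{1/2}$ and $\mathrm P(\max_m|W_m|>\mu+x)\le e^{-x^2/(2v)}$. If also $\mathrm E(W_k-W_m)^2\le|w_k-w_m|$, with all $w_m$ in an interval of length $l$, then $\mu\lesssim\{v\log(2+l/v)\}^{1/2}$. The last bound is Dudley's entropy integral with covering numbers at most $1+l/\epsilon^2$. See Boucheron, Lugosi, and Massart (2013), Chapters 2, 5, and 13.

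We call a problem *commuting* if $B$ commutes with every $P_m$.

**Lemma A1.** *For all $m$ and $\theta$,*
$$\alpha|Q_m\theta|^2\le b_m\le|S_m^{-1/2}TQ_m\theta|^2\le\tau b_m.\tag{A.1}$$
*If $\alpha>0$ and $k\ge m$, then*
$$b_k\le(1+1/\alpha)b_m.\tag{A.2}$$
*Every rule satisfies*
$$\mathrm EL_{\hat m}\le7\,\mathrm Er_{\hat m}+4\log(1+K\wedge\alpha^{-1}).\tag{A.3}$$
*In a commuting problem, $b_k\le b_m$ for $k\ge m$, and $\mathrm EL_{\hat m}\le3\,\mathrm Er_{\hat m}+4$.*

*Proof.* Completing the square gives
$$b_m=\min_{s\in\Theta_m}\{|T(Q_m\theta-s)|^2+|s|^2\}.$$
The first inequality of (A.1) follows because $s\perp Q_m\theta$. The others follow from $\Sigma_m/\tau\preceq S_m\preceq\Sigma_m$. If $s$ is the minimizer for $m$, use $s-(P_k-P_m)\theta$ for $k$. This gives $b_k\le b_m+|(P_k-P_m)\theta|^2$, and (A.2) follows from (A.1).

Let $X_m=|\Sigma_m^{-1/2}TP_m\xi|^2$, so that $L_m\le2b_m+2X_m+V_m$. The nonzero eigenvalues of this quadratic form are among the $v_{mi}/(1+v_{mi})$, and $\mathrm Ee^{X_m/2}=e^{V_m/2}$. Since $V_m\ge(m-1)\log(1+\alpha)$, Jensen's inequality gives
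$$\mathrm E\max_m(X_m-3V_m)\le2\log\sum_me^{-V_m}\le2\log(1+K\wedge\alpha^{-1}).$$
This proves (A.3).

In a commuting problem, $\Sigma_mTQ_m=S_mTQ_m=TQ_m$. Thus $b_m=\theta^\top Q_mB\theta$ is nonincreasing. In a common eigenbasis, $e^{(X_m-V_m)/2}$ is a partial product of independent factors with mean one. Doob's inequality gives $\mathrm P\{\max_m(X_m-V_m)>x\}\le e^{-x/2}$, which yields the last assertion. □

The mean of $\mathrm{IC}_{\tau,\lambda,\eta}(m)$ is
$$\Phi_m=\theta^\top A_m\theta+\lambda V_m.$$
By (A.1), $\Phi_m\ge r_m$ and $\Phi_m\ge(\alpha+\eta)|Q_m\theta|^2$. Add an index $0$ with $P_0=0$, and put
$$\ell=\log(1+\tau\vee\alpha),\qquad u_m=\rho^2\operatorname{tr}(I-S_m^{-1})+\rho\operatorname{tr}(BP_m)+\eta^2d_m.$$
The sequence $u_m$ is nondecreasing, and $u_0=0$. We write $\|\cdot\|_F$ for the Frobenius norm.

**Lemma A2.** *We have $u_m\le4\rho^2V_m/\ell$ and $|A_m\theta|^2\le2\rho\Phi_m$. For $m<k$,*
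$$\|A_m-A_k\|_F^2\le8(u_k-u_m),\tag{A.4}$$
$$|(A_m-A_k)\theta|^2\le\frac4\rho(u_k-u_m)(\Phi_m\vee\Phi_k)+8\rho\tau|(P_k-P_m)\theta|^2.\tag{A.5}$$

*Proof.* Let $v\in[\alpha,\rho]$. Concavity gives
$$\frac v{\tau+v}\le1\wedge\frac v\tau\le\frac{\log(1+v)}{\log(1+\tau)},\qquad v\le\frac{\rho\log(1+v)}{\log(1+\rho)}.$$
Together with $v\ge\alpha$, the first inequality gives $v/(\tau+v)\le\log(1+v)/\ell$. Since $\operatorname{tr}(I-S_m^{-1})=\sum_iv_{mi}/(\tau+v_{mi})$, each of the first two terms of $u_m$ is at most $\rho^2V_m/\ell$. The third is at most $\rho(\alpha\wedge1)d_m\le2\rho V_m$, and $\ell\le\rho$. This bounds $u_m$. The bound on $|A_m\theta|^2$ follows from $0\preceq A_m\preceq2\rho I$.

Put $\Pi=P_k-P_m$ and $\Omega=S_m^{-1}-S_k^{-1}$. Then $0\preceq\Omega\preceq S_m^{-1}\preceq I$ and
$$u_k-u_m=\rho^2\operatorname{tr}\Omega+\rho\operatorname{tr}(B\Pi)+\eta^2\operatorname{tr}\Pi.$$
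Since $Q_m=Q_k+\Pi$,
$$A_m-A_k=Q_mT^\top\Omega TQ_m+Q_mT^\top S_k^{-1}T\Pi+\Pi T^\top S_k^{-1}TQ_k+\eta\Pi.$$
The squared Frobenius norms of the four terms are at most $\rho^2\operatorname{tr}\Omega$, $\rho\operatorname{tr}(B\Pi)$, $\rho\operatorname{tr}(B\Pi)$, and $\eta^2\operatorname{tr}\Pi$. This proves (A.4).

Next, $\Omega^2\preceq(\operatorname{tr}\Omega)S_m^{-1}$ and $T\Pi T^\top\preceq\tau S_k$. Applied to $\theta$, the four terms therefore have squared norms at most
$$\rho(\operatorname{tr}\Omega)\Phi_m,\qquad\rho\tau|\Pi\theta|^2,\qquad\operatorname{tr}(B\Pi)\Phi_k,\qquad|\Pi\theta|^2.$$
This proves (A.5). □

**Lemma A3.** *Let $\hat m$ minimize $\mathrm{IC}_{\tau,\lambda,\eta}$ over a fixed nonempty set $\mathcal I\subset\{1,\dots,K+1\}$. Then*
$$\mathrm E\Phi_{\hat m}\lesssim\min_{m\in\mathcal I}\Phi_m+R,\qquad R=\frac{\rho^2}{\lambda\ell}+\rho\log(2+n),\tag{A.6}$$
*where $n=K\wedge\{\rho/\lambda+\tau/(\alpha+\eta)\}$. In a commuting problem with $\eta=0$, one may take $n=1$.*

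*Proof.* Put
$$W_m=\xi^\top A_m\theta,\qquad Y_m=\xi^\top(A_m-A_0)\xi-\operatorname{tr}(A_m-A_0).$$
Up to a term free of $m$, the criterion equals $\Phi_m+2W_m+Y_m$. Both noise terms are centered. Comparing $\hat m$ with a fixed $m\in\mathcal I$ gives
$$\tfrac12\mathrm E\Phi_{\hat m}\le\Phi_m+\mathrm E\max_k(|Y_k|-\Phi_k/4)_++\mathrm E\max_k(2|W_k|-\Phi_k/4)_+.$$

Let $\mathcal I_s=\{k\ge1:\Phi_k\le s\}$. For any process $G_k$ and $t>0$,
$$\mathrm P\Big\{\max_k(|G_k|-\Phi_k/4)>t\Big\}\le\sum_{s=t,2t,4t,\dots}\mathrm P\Big(\max_{k\in\mathcal I_s}|G_k|>s/8\Big).\tag{A.7}$$
To see this, assign each $k$ to the least such $s$ with $\Phi_k\le s$. Empty sets contribute zero. With $\kappa=\rho^2/(\lambda\ell)$, Lemma A2 gives $u_k\le4\kappa s$ on $\mathcal I_s$.

*The quadratic term.* The fourth-moment bound for Gaussian quadratic forms and (A.4) give
$$\mathrm E(Y_k-Y_m)^4\le60\|A_k-A_m\|_F^4\lesssim(u_k-u_m)^2.$$
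Apply (F1) up to the largest index in $\mathcal I_s$. For $G=Y$, the summand in (A.7) is $\lesssim\kappa^2/s^2$, so the sum is $\lesssim\kappa^2/t^2$. Bounding the probability by one for $t\le\kappa$ and integrating shows that the first expected maximum is $\lesssim\kappa$.

*The linear term.* On $\mathcal I_s$, we have $\operatorname{Var}W_k\le2\rho s$. By (A.5), the increment condition of (F2) holds with
$$w_k=4su_k/\rho-8\rho\tau|Q_k\theta|^2.$$
These numbers lie in an interval of length at most
$$2\rho s\Big(\frac{8s}{\lambda\ell}+\frac{4\tau}{\alpha+\eta}\Big).$$
We use the smaller of the two expectation bounds in (F2), or only the cardinality bound if $\alpha+\eta=0$. Since $\ell\ge\log2$, for $s\ge\rho$ we obtain
$$\mathrm E\max_{k\in\mathcal I_s}|W_k|\lesssim\big[\rho s\{\log(2+n)+\log(s/\rho)\}\big]^{1/2}.$$
The expectation is thus at most $s/32$ for $s\ge s_0=C\rho\log(2+n)$, where $C$ is a sufficiently large universal constant.

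For such $s$ and $G=2W$, Gaussian concentration bounds the summand in (A.7) by $e^{-s/(4096\rho)}\lesssim\rho^2/s^2$. Summing and integrating over $t\ge s_0$ shows that the second expected maximum is $\lesssim s_0$. This proves (A.6).

In a commuting problem with $\eta=0$, we have $A_m=Q_mB$. Hence $\mathrm E(W_k-W_m)^2\le\rho|b_k-b_m|$, and we may take $w_k=\rho b_k$. Its range on $\mathcal I_s$ has length at most $\rho s$, so the argument holds with $n=1$. □

**Proof of Theorem 2.** Let $\alpha>0$, and let $\hat m$ minimize $\mathrm{IC}_{\lambda,\lambda,0}$ over $m\ge m(\omega)$. By (A.1), $\Phi_m\le\lambda r_m$. Let $m^*$ attain $r^*$.

If $V_{m^*}>\omega$, then $m^*\ge m(\omega)$ and $r^*>\omega$. Lemma A3 gives
$$\mathrm Er_{\hat m}\lesssim\lambda r^*+R\le(\lambda+R/\omega)r^*.$$

If $V_{m^*}\le\omega$, then $m^*\le m(\omega)$ and $V_{m(\omega)}\le\omega$. By (A.2), every $k\ge m(\omega)$ has $b_k\le(1+1/\alpha)r^*$. This bounds $b_{\hat m}$. Comparison with $m(\omega)$ in Lemma A3 also gives
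$$\lambda\,\mathrm EV_{\hat m}\lesssim\lambda(1+1/\alpha)r^*+\lambda\omega+R.$$

In both cases,
$$\mathrm Er_{\hat m}\lesssim\Big(\lambda+\frac1\alpha+\frac R\omega\Big)r^*+\omega+\frac R\lambda.\tag{A.8}$$

For (i), take $\lambda=\omega=\Lambda$. Then $\ell\ge\frac13\log\rho$ and $n\le2\rho^2$, so $R\lesssim\Lambda^2+\rho\log\rho\lesssim\Lambda^2$. The last term of (A.3) is $\lesssim\log\rho\le\Lambda$. Combining (A.3) and (A.8) proves (i).

For (ii), use the commuting versions of Lemmas A1 and A3. The same argument then applies to all $\alpha\ge0$, and the term $1/\alpha$ is absent from (A.8).

For (iii), (A.1) gives $\Phi_m\le(1+\rho)r_m$. Moreover, $n\le1+K\wedge(\alpha\rho)^{-1}$ and $\Psi\ge\rho\log2$, so $R\lesssim\Psi$. Finally, $\log(1+K\wedge\alpha^{-1})\le\log\rho+\Psi/\rho$. Thus (A.3) and (A.6) give $\mathrm EL_{\hat m}\lesssim\rho r^*+\Psi\lesssim\Psi(1+r^*)$. □

**Proof of Theorem 1.** Always selecting the full model gives $\mathrm{RI}\le d\log(1+\rho)$. When $\alpha\rho\ge1$, we have $\Psi\asymp1/\alpha$. The upper bound therefore follows from Theorem 2.

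For the lower bound, Proposition 1 with $\lambda=\Delta=\mathrm{RI}(\hat m)$ shows that, for every $p\le d$,
$$\Gamma\gtrsim\min\Big\{p\log\rho,\ \frac{\rho}{\sqrt p\,\log\rho}\Big\}.$$
Choose $p=d\wedge\lceil\Lambda/\log\rho\rceil$. Then $p\le2\Lambda/\log\rho$, so the second entry is at least $\Lambda/\sqrt2$. Hence
$$\Gamma\gtrsim\min\{d\log\rho,\Lambda\}\ge\log\rho.$$

It remains to show that $\Gamma\gtrsim\min\{d\log\rho,\Psi\}$. This follows from the last display if $d<8$, or if $\alpha>1$, in which case $\Psi\le1$. Otherwise, put
$$\nu=K\wedge(\alpha\rho)^{-1},\qquad J=2\vee\lfloor\nu^{1/3}/4\rfloor,\qquad p=\lfloor d/2\rfloor.$$
Then $J\le K$, $\alpha J\le2$, and $2J-1+p\le d$. The problem of Section 4.2 therefore belongs to the class.

If $J=2$, then $\nu<12^3$ and $\delta^2\gtrsim1\wedge\nu\gtrsim\log(1+\nu)$. If $J\ge3$, then $\alpha\rho J^3\le1$, so $\delta^2=\frac12\log J\gtrsim\log(1+\nu)$. In both cases Proposition 2 gives $1+\Gamma\gtrsim\min\{\Psi,d\log\rho\}$. Since $\Gamma\gtrsim1$, the result follows. □

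**Proof of Theorem 3.** Apply Lemma A3 with $(\tau,\lambda,\eta)=(1,1,0)$. Then $\Phi_m=r_m$, $\ell\asymp\log(2+\alpha)$, and $n\le\rho\{1+K\wedge(\alpha\rho)^{-1}\}$. Using (A.3) and $\rho\log\rho\lesssim\rho^2/\log(2+\rho)$, we obtain
$$\mathrm EL_{\hat m}\lesssim r^*+\frac{\rho^2}{\log(2+\alpha)}+\Psi.\tag{A.9}$$
This is the upper bound.

Theorem 1 with $d\to\infty$ gives a lower bound of order $\Lambda+\Psi$. Proposition 3 supplies the term $\rho^2/\log(2+\alpha)$ when $\rho\ge34\log(1+\rho)$. The remaining values of $\rho$ are bounded, so for them this term is $\lesssim\Lambda$. □

## Bibliography

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* **8**, 577–606.

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd edition. Wiley.

Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* **3**, 203–268.

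Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cavalier, L. and Golubev, Y. (2006). Risk hull method and regularization by projections of ill-posed inverse problems. *Ann. Statist.* **34**, 1653–1677.

Claeskens, G. and Hjort, N. L. (2003). The focused information criterion. *J. Amer. Statist. Assoc.* **98**, 900–916.

Foster, D. P. and George, E. I. (1994). The risk inflation criterion for multiple regression. *Ann. Statist.* **22**, 1947–1975.

Hanneke, S., Kpotufe, S., and Mahdaviyeh, Y. (2023). Limits of model selection under transfer learning. arXiv:2305.00152.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.* **22**, 835–866.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* **17**, 1001–1008.

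Mukherjee, G. and Johnstone, I. M. (2015). Exact minimax estimation of the predictive density in sparse Gaussian models. *Ann. Statist.* **43**, 937–961.

Shibata, R. (1981). An optimal selection of regression variables. *Biometrika* **68**, 45–54.

Shimodaira, H. (2000). Improving predictive inference under covariate shift by weighting the log-likelihood function. *J. Statist. Plann. Inference* **90**, 227–244.

van Ommen, T. (2014). Combining predictions from linear models when training and test inputs differ. arXiv:1406.6200.

Xu, X. and Zhou, D. (2011). Empirical Bayes predictive densities for high-dimensional normal models. *J. Multivariate Anal.* **102**, 1417–1428.

Yang, Y. (2000). Mixing strategies for density estimation. *Ann. Statist.* **28**, 75–87.

Yano, K. and Komaki, F. (2017). Information criteria for prediction when the distributions of current and future observations differ. *Statist. Sinica* **27**. doi:10.5705/ss.202015.0380.
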